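# Minimax and self-normalized inference for a longitudinal mean when the number of measurements depends on the outcomes

Claude

*Autonomous unpublished manuscript*

## Summary

Whether longitudinal data are sparse or dense is often decided by the outcomes, because subjects leave or are recalled on account of their condition or their readings. The usual kernel estimators can then be inconsistent. For independent random design points, trajectories in a Hölder ball and known smoothness, we find the minimax rate for the mean function at a point, for every distribution of the number of measurements. We do so when that number depends on the trajectory, and when it is an arbitrary stopping time. This gives a necessary and sufficient condition for root-$n$ estimation from $n$ subjects. With smoothness two and geometric attrition, the required mean number of measurements is of order $n^{1/4}$ in the first case and $n^{1/2}$ in the second. If every subject has at least a polylogarithmic number of measurements, knowing that stopping depends only on the recorded data does not improve the second rate. New weights attain both rates and give self-normalized confidence intervals that are asymptotically valid uniformly over the distribution of the number of measurements.

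**Keywords:** Dense longitudinal data; Informative cluster size; Minimax rate; Optional stopping; Self-normalization; Sparse longitudinal data

## 1. Introduction

Repeated measurements on $n$ independent subjects are commonly described by

$$Y_{ij}=\xi_i(X_{ij})+\sigma(X_{ij})\varepsilon_{ij}\qquad(i=1,\ldots,n;\ j=1,\ldots,n_i).\tag{1}$$

The trajectories $\xi_i$ have mean $\mu$ and covariance $\gamma$, the design points $X_{ij}$ are independent with density $f$, and the $\varepsilon_{ij}$ are standardized errors. We want to estimate $\mu(x)$ and attach a confidence interval to it. Throughout, $j$ is the order of collection. For example, $X_{ij}$ may be the time of day of the $j$th random prompt in a momentary assessment study (Shiffman et al., 2008), or a covariate drawn afresh at each visit.

The attainable accuracy depends on the $n_i$. With $m$ measurements per subject and smoothness $s$, Cai & Yuan (2011) obtained the minimax $L^2$ rate $n^{-1/2}+(nm)^{-s/(2s+1)}$. Li & Hsing (2010) accommodated unequal $n_i$ through the weights $1/n_i$. Kim & Zhao (2013) showed that self-normalizing such an estimator gives one interval for both sparse and dense data, and used $\tau=E(1/n_i)$ to measure denseness. Zhang & Wang (2016) treated the intermediate regime and compared weighting schemes. Later work covers rough trajectories, simultaneous bands and non-asymptotic optimality (Berger et al., 2023; Cai & Hu, 2024; Kassi & Patilea, 2025; Patilea & Saidi, 2026).

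In this literature the $n_i$ are fixed or independent of the outcomes. In practice a participant may quit because she is unwell, and an alarming reading may prompt another. Dependence of the first kind is called informative cluster size, and the weights $1/n_i$ are its standard remedy (Hoffman et al., 2001; Williamson et al., 2003; Seaman et al., 2014). Dependence of the second kind is ignorable for likelihood inference (Rubin, 1976), although it biases sample means (Starr & Woodroofe, 1968). We know of no minimax theory for the mean function under either kind. It is therefore unclear how many of the recorded measurements can be used, and what it means for such data to be dense.

We answer these questions for trajectories with bounded Hölder norm and known smoothness. First, we find the pointwise minimax rate for every distribution of $n_i$, both under informative cluster size and when the two kinds of dependence act together. Second, we show that ignorable stopping alone is as difficult as the combination, provided that each subject has at least a polylogarithmic number of measurements. Third, we construct weights that attain the rates without modelling the stopping rule, and prove a self-normalized central limit theorem with no condition on the distribution of $n_i$.

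## 2. Motivation

Consider a generic subject, with trajectory $\xi$ and $N\ge1$ measurements. These are the first $N$ terms of an infinite potential sequence $(X_j,Y_j)$ following (1). Let $D_k$ denote the first $k$ pairs. Let $A$ collect any further unobserved characteristics or randomization, with $(\xi,A)$ independent of the $X_j$ and $\varepsilon_j$. We distinguish three mechanisms.

- **Trajectory-dependent (T):** $N$ is a function of $(\xi,A)$.
- **Record-dependent (R):** the event $\{N=k\}$ is determined by $(A,D_k)$, and $A$ is independent of $\xi$.
- **Sequential (S):** the event $\{N=k\}$ is determined by $(\xi,A,D_k)$.

Mechanism S contains the other two. In each case the rule is unknown.

A small example shows the difficulty. Let $\xi\equiv\pm1$ with equal probabilities, so that $\mu=0$, and let the noise be standard normal. Take a second measurement exactly when the first is positive. If the bandwidth $b$ satisfies $b\to0$ and $nb\to\infty$, the kernel estimator with weights $1/n_i$ converges to

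$$E\Big(N^{-1}\sum_{j\le N}Y_j\Big)=-\Phi'(1)/2\approx-0.12,$$

where $\Phi$ is the standard normal distribution function. With equal weight on every observation, the limit is $E(N\xi)/E(N)=\{2\Phi(1)-1\}/3\approx0.23$. Both estimators are inconsistent. Keeping only first measurements restores consistency, but gives the rate of the sparsest possible design.

To describe the best rate, suppose that $\mu$ has Hölder smoothness $s$ and the trajectories have smoothness $\beta$, where $0<\beta\le s$. Put $a=1/(\beta+1)$. Let $G$ be the distribution function of $N$, which may change with $n$, and let $p_k=\mathrm{pr}(N=k)$. Define

$$\begin{aligned}
&w_k=p_k/k, &&g_k=k &&\text{under T},\\
&w_k=1/\{k(k+1)\}, &&g_k=E\{N1(N\le k)\} &&\text{under S},
\end{aligned}\tag{2}$$

and, in either case,

$$V(\delta)=\sum_{k\ge1}w_k\min\{\delta^{-1/s},(n\delta g_k)^a\},\qquad r_n=\min\{\delta\ge n^{-1/2}:V(\delta)\le n\delta^2\}.\tag{3}$$

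For a given mechanism, let $\mathcal P(G)$ be the class of laws with $N\sim G$ that satisfy Assumption 1 in the Appendix. That assumption bounds the Hölder norms of $\xi$, $\mu$ and $f$ and the fourth moment of the noise. It also keeps $f$, $\sigma$ and $\gamma(x,x)$ away from zero.

**Theorem 1.** *There are positive constants $c$, $C$ and $n_*$, depending only on $x$ and the constants in Assumption 1, such that the following hold for all $n\ge n_*$, every $G$, and each of the mechanisms T and S.*

*(i) The minimax error satisfies*
$$c\,r_n\le\inf_{\tilde\mu}\sup_{P\in\mathcal P(G)}\big[E_P\{\tilde\mu-\mu(x)\}^2\big]^{1/2}\le C\,r_n.$$
*The upper bound is attained by an estimator that does not use $G$.*

*(ii) There is a law $P_0\in\mathcal P(G)$ under which $N$ is independent of the trajectory and measurements, and under which every interval with coverage at least $3/4$ throughout $\mathcal P(G)$ has expected length at least $c\,r_n$.*

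By part (ii), a preliminary test for informativeness cannot remove the cost of protecting against it. The rate has several explicit consequences.

**Corollary 1.** *In the setting of Theorem 1:*

*(i) The minimax rate is $n^{-1/2}$ if and only if*
$$\sum_{k\ge1}w_k\min\{n^{1/(2s)},(n^{1/2}g_k)^a\}=O(1).\tag{4}$$

*(ii) If $\beta=s$, then*
$$r_n\asymp n^{-1/2}+(\tau_*/n)^{s/(2s+1)},\qquad \tau_*=\big\{E\big(g_N^{-s/(s+1)}\big)\big\}^{(s+1)/s}.\tag{5}$$

*(iii) Under T with $\beta\le s-1$, we have $r_n=\max\{n^{-1/2},(\tau/n)^{s/(2s+1)}\}$, where $\tau=E(1/N)$.*

Condition (4) is an exact criterion for the data to be dense. In (5), passing from T to S makes a subject with $k$ measurements count as one with $E\{N1(N\le k)\}$ measurements. In case (iii), which includes $s=2$ with Lipschitz trajectories, our estimator reduces to the weighted kernel estimator of Kim & Zhao (2013). With a suitable kernel and bandwidth, that estimator is therefore rate optimal under informative cluster size for every $G$.

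One might hope to recover the loss under S by assuming that stopping is ignorable. The next result rules this out.

**Theorem 2.** *There is a constant $C_1$, depending only on $x$ and the constants in Assumption 1, with the following property. If $N\ge C_1(\log n)^{2s+1}$ almost surely under $G$, then both conclusions of Theorem 1 hold for mechanism R, with the rate $r_n$ of mechanism S.*

There is no conflict with the factorization of the likelihood, since the unknown rule may be matched to the unknown population. The proof uses a random table for this purpose, an idea taken from Robins & Ritov (1997).

*Remark 1.* Stopping may depend on the entire trajectory, but not on design points or errors that have not yet been drawn. The results do not cover dropout in calendar time, where the $X_{ij}$ increase with $j$. The almost sure Hölder bound excludes Gaussian trajectories. We take $s$ and $\beta$ as known; some prior knowledge of smoothness is unavoidable for confidence intervals (Low, 1997).

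## 3. A unified approach for outcome-dependent sampling

### 3·1. Weights that are valid wherever sampling stops

Let $d=\min(x,1-x)$. Let $K$ be a bounded kernel supported on $[-d,d]$, with $\int K=1$ and $\int u^lK(u)\,du=0$ for integers $1\le l<s$. Put $K_u(t)=u^{-1}K\{(t-x)/u\}$ for $0<u\le1$, and $K_u=0$ for $1<u\le\infty$. Definition (3) corresponds to the nonincreasing bandwidths

$$b=\delta^{1/s},\qquad b_k=\max\{b,(n\delta g_k)^{-a}\},\tag{6}$$

for which $V(\delta)=\sum_kw_k/b_k$.

Reserve $\lfloor n^{3/4}\rfloor$ pilot subjects, and let $\hat G$ be the empirical distribution of their $n_i$. Replacing $G$ by $\hat G$ in (2) and (3) gives $\hat w_k$, $\hat g_k$, $\hat V$ and $\hat r$. Taking $\delta=\hat r$ in (6) gives $\hat b$ and $\hat b_k$. For an undersmoothing factor $\eta\in(0,1]$, write $K_{(k)}=K_{\eta\hat b_k}$. Our estimator is

$$\hat\mu(x)=\frac{\sum_i\sum_{j\le n_i}W_{ij}Y_{ij}}{\sum_i\sum_{j\le n_i}W_{ij}},\tag{7}$$

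where $i$ runs over the remaining $\bar n$ subjects and a ratio with zero denominator is set to zero.

Under T we take $W_{ij}=K_{(n_i)}(X_{ij})/n_i$. Under S or R the weight of a measurement must not depend on how many more will follow. We then take $W_{ij}=W_j(X_{ij})$, where

$$W_j=\sum_{k\ge j}\frac{K_{(k)}}{k(k+1)}-\frac{1(j>1)}{j}K_{(j-1)}.\tag{8}$$

The series is easily evaluated, since $K_{(k)}$ is constant beyond the largest $n_i$ in the pilot.

To explain (8), write $W_j=\sum_ke_k(j)K_{(k)}$, where

$$e_k(j)=\frac{1(j\le k)}k-\frac{1(j\le k+1)}{k+1}.$$

These Helmert contrasts are orthogonal, sum to zero, and have squared norms $w_k=1/\{k(k+1)\}$. For any integer $N$, those with $k<N$ are supported in $\{1,\ldots,N\}$, and the others equal $w_k$ on that set. Hence, with $\|\cdot\|$ the $L^2[0,1]$ norm,

$$\bar K_N=\sum_{j\le N}W_j=N\sum_{k\ge N}w_kK_{(k)},\qquad \sum_{j\le N}\|W_j\|^2=\sum_{k<N}w_k\|K_{(k)}\|^2+\frac{\|\bar K_N\|^2}{N}.\tag{9}$$

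Because $N\sum_{k\ge N}w_k=1$, the accumulated weight is a convex combination of the $K_{(k)}$ wherever the subject stops. Later measurements narrow the kernel, while the errors enter through a martingale.

Predictable weights are a familiar device for adaptively collected data (Hadad et al., 2021). The telescoping across bandwidths resembles multilevel Monte Carlo (Giles, 2008).

### 3·2. A self-normalized central limit theorem

Following Kim & Zhao (2013), we normalize by subject-level residual sums:

$$U_n^2(x)=\Big(\sum_i\sum_{j\le n_i}W_{ij}\Big)^{-2}\sum_i\Big[\sum_{j\le n_i}W_{ij}\{Y_{ij}-\hat\mu(x)\}\Big]^2.$$

**Theorem 3.** *Suppose that Assumption 1 holds, that the mechanism is T or S with the corresponding weights, and that $1/\log n\le\eta\le1$. Then, uniformly over all $G$ and all $P\in\mathcal P(G)$,*
$$\sup_t\Big|\mathrm{pr}\Big\{\frac{\hat\mu(x)-\mu(x)}{U_n(x)}\le t\Big\}-\Phi(t)\Big|\le C\eta^\beta+o(1),\qquad U_n(x)=O_p(\eta^{-1/2}r_n).$$
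*If also $V(n^{-1/2})=o(\eta^{\beta+1})$, then $nU_n^2(x)/\gamma(x,x)\to1$ in probability.*

Let $z_{1-\alpha/2}$ be the normal quantile. When $\eta\to0$ slowly, the interval

$$\hat\mu(x)\pm z_{1-\alpha/2}U_n(x)\tag{10}$$

has asymptotic coverage $1-\alpha$, and its length exceeds the optimal order by an arbitrarily slowly growing factor. Any larger critical value, with a sufficiently small fixed $\eta$, gives asymptotic coverage at least $1-\alpha$ and length $O_p(r_n)$.

Neither version needs an estimate of $\gamma$, $\sigma$ or the stopping rule. Under the last condition of Theorem 3, (10) is asymptotically as short as the usual interval from fully observed trajectories.

## 4. Examples

Take $\beta=s>1$. Table 1 compares $\tau$ with the index $\tau_*$ in (5). Root-$n$ estimation is possible exactly when $\tau_*=O(n^{-1/(2s)})$.

**Table 1.** Orders of the denseness indices, for $m\ge2$ and $p\le1/2$.

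| Distribution of $N$ | $\tau$ | $\tau_*$ under T | $\tau_*$ under S |
|---|---|---|---|
| Supported on $[m,2m]$ | $m^{-1}$ | $m^{-1}$ | $m^{-1}$ |
| Geometric with mean $m$ | $m^{-1}\log m$ | $m^{-1}$ | $m^{-1/s}$ |
| $1$ with probability $p$, otherwise $m$ | $p+m^{-1}$ | $p^{1+1/s}+m^{-1}$ | $p^{1/s}+m^{-1}$ |

The entries follow from $\tau_*^{s/(s+1)}\asymp\sum_kw_kg_k^a$, which is shown in the proof of Corollary 1. For example, the geometric law has $g_k\asymp\min(k,m)^2/m$ under S. The sum is then of order $m^{-a}$ because $2a<1$.

When the $n_i$ are comparable, outcome dependence costs nothing in rate, provided that the weights are changed. Geometric attrition is different. For $s=2$ the rate is $n^{-1/2}+(nm)^{-2/5}$ under T and $n^{-1/2}+(nm^{1/2})^{-2/5}$ under S, so $m$ measurements are worth only $m^{1/2}$. For every $s>1$, the dense regime under S begins at $m\asymp n^{1/2}$. Additional smoothness does not lower this boundary.

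Finally, add $m_0=\lceil C_1(\log n)^{2s+1}\rceil$ compulsory measurements to a geometric number with mean $m\ge m_0$. The same calculation gives $\tau_*\asymp(mm_0^{s-1})^{-1/s}$ under S. By Theorem 2, the boundary under ignorable stopping is then $n^{1/2}$ up to a power of $\log n$.

## Appendix: Regularity conditions and proofs

For $t>0$ and $l=\lceil t\rceil-1$, let $|\phi|_t$ be the sum of the supremum norms of $\phi,\ldots,\phi^{(l)}$ on $[0,1]$ and the Hölder constant of order $t-l$ of $\phi^{(l)}$.

**Assumption 1.** Fix $x\in(0,1)$, $0<\beta\le s$ and $C_0\ge4$.

(i) Subjects are independent and identically distributed. Within a subject, $(\xi,A),X_1,\varepsilon_1,X_2,\varepsilon_2,\ldots$ are independent. The $X_j$ have density $f$ on $[0,1]$. The $\varepsilon_j$ have a common law with mean zero, variance one and fourth moment at most $C_0$.

(ii) $|\xi|_\beta\le C_0$ almost surely, $|\mu|_s\le C_0$ and $|f|_s\le C_0$.

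(iii) $f\ge1/C_0$, $1/C_0\le\sigma\le C_0$ and $\gamma(x,x)\ge1/C_0$.

Below, $r=r_n$ and $n$ is large. Constants and remainder terms are uniform in $G$ and $P$.

### Preliminary facts

The function $V$ is continuous, $V(\delta)/\delta$ is nonincreasing, and $\delta^{1/s}V(\delta)$ is nondecreasing and at most $\sum_kw_k\le1$. Therefore

$$n^{-1/2}\le r\le n^{-s/(2s+1)},\qquad nr^2=\max\{1,V(r)\}.\tag{11}$$

For the bandwidths (6), put $\rho_k=\min(1,\eta b_k)^\beta1(b_k>b)$. If $b<b_k<\infty$, then $g_kb_k^\beta=1/(n\delta b_k)$, while $b_k=\infty$ implies $g_k=0$. Hence

$$\sum_kw_kg_k\rho_k\le\eta^\beta V(\delta)/(n\delta).\tag{12}$$

Define probability weights $\pi_{Nk}=1(k=N)$ under T and $\pi_{Nk}=Nw_k1(k\ge N)$ under S. In both cases $E(\pi_{Nk})=w_kg_k$, and $(\pi_{Nk})_k$ is stochastically increasing in $N$.

Under S, every nondecreasing sequence with $F_0=0$ satisfies

$$\sum_kw_kF_k=\sum_k(F_k-F_{k-1})/k.\tag{13}$$

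Set $g_0=b_0^{-1}=0$, and note that $g_k-g_{k-1}=kp_k$. By (13), $V(\delta)$ is the $p_k$-weighted average of the slopes of $y\mapsto\min\{1/b,(n\delta y)^a\}$ over the intervals $[g_{k-1},g_k]$. By concavity these slopes are nonincreasing. With $\kappa=\min\{k:G(k)\ge1/4\}$, it follows that

$$\sum_k\frac{w_k}{b_{k\wedge\kappa}}=\sum_{k\le\kappa}\frac{b_k^{-1}-b_{k-1}^{-1}}k\ge\frac{V(\delta)}4.\tag{14}$$

We also use the elementary inequalities

$$v^t-u^t\le(v-u)v^{t-1}\le(v^t-u^t)/t\qquad(0\le u\le v,\ v>0,\ 0<t\le1).\tag{15}$$

**Lemma 1.** *With probability at least $1-1/n$, the pilot satisfies $\hat r\asymp r$ and the following bounds. For every $\delta\in[n^{-1/2},1]$, with $\hat b_k$ and $\hat\rho_k$ computed from $\hat G$ at $\delta$,*

$$\tfrac12\{\hat V(\delta)-n^{1/3}\delta\}\le\sum_kw_k/\hat b_k\le2\hat V(\delta)+n^{1/3}\delta,\tag{16}$$

$$\sum_kw_kg_k\hat\rho_k\le2\eta^\beta\hat V(\delta)/(n\delta)+n^{-2/3},\tag{17}$$

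$$\hat V(\delta)\le C(t+t^a),\qquad t=V(\delta)+n^{1/3}\delta.\tag{18}$$

*Proof.* Represent the pilot sizes as quantile transforms of uniform variables. By Chernoff's bound, their uniform empirical distribution function lies in $[u/2,2u]$ at every positive multiple $u\le1$ of $n^{-2/3}/2$, except with probability at most $Cn^{2/3}\exp(-cn^{1/12})$. Monotonicity then gives $G\le2\hat G+n^{-2/3}$ and $\hat G\le2G+n^{-2/3}$. Summation by parts shows that every nonnegative nonincreasing $F$ satisfies

$$E_GF(N)\le2E_{\hat G}F(N)+n^{-2/3}F(1),\tag{19}$$

and likewise with $G$ and $\hat G$ interchanged.

Under S the middle term of (16) equals $\hat V(\delta)$. Under T, apply (19) in both directions to $F(k)=1/(k\hat b_k)$, which is nonincreasing with $F(1)\le n\delta$. For (17), apply (19) to $F(N)=\sum_k\pi_{Nk}\hat\rho_k\le1$ and use (12) for $\hat G$.

Now take $\eta=1$ in $\rho_k$. Considering separately $b_k=b$, $b<b_k\le1$ and $b_k>1$ shows that

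$$\min(1/b,y^a)\le1/b_k+y\rho_k+(y\rho_k)^a\qquad(y\ge0).$$

Put $y=n\delta\hat g_k$ and sum with weights $\hat w_k$. Jensen's inequality, together with (16) and (17) with the two distributions interchanged, gives (18). At $\delta=r$ this implies $\hat V(r)\le C'nr^2$ for some $C'\ge1$. Since $\hat V(\delta)/\delta$ is nonincreasing, $\hat r\le C'r$. The reverse bound follows by symmetry. ∎

For a generic subject outside the pilot, define

$$Z=\sum_{j\le N}W_j(X_j)\{Y_j-\mu(x)\},\qquad H=\sum_{j\le N}W_j(X_j),$$

where $W_j=K_{(N)}/N$ under T. Under both mechanisms $\bar K_N=\sum_{j\le N}W_j=\sum_k\pi_{Nk}K_{(k)}$.

**Lemma 2.** *Condition on a pilot satisfying Lemma 1, and let $1/\log n\le\eta\le1$. Then*

$$|EZ|\le C(\eta^\beta r+n^{-2/3}),\qquad|EH-f(x)|\le Cr,\qquad EZ^2+EH^2\le Cnr^2/\eta,$$

$$\mathrm{var}(Z)\ge cnr^2,\qquad EZ^4=o\{n(nr^2)^2\}.$$

*Proof.* Put $\zeta=\{\xi-\mu(x)\}f$, and let $\mathcal F_j$ be generated by $(\xi,A,D_j)$. Write

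$$Z=M+\int\bar K_N\zeta,\qquad M=\sum_{j\ge1}1(N\ge j)\Big[W_j(X_j)\{Y_j-\mu(x)\}-\int W_j\zeta\Big].$$

Both $1(N\ge j)$ and the function $W_j$ are $\mathcal F_{j-1}$-measurable, so the summands are martingale differences. On $\{N\ge j\}$, the conditional variance of the $j$th lies between $c\|W_j\|^2$ and $C\|W_j\|^2$. Put $Q=E\sum_{j\le N}\|W_j\|^2$. Directly under T, and by (9) and convexity under S,

$$Q\le\sum_kw_k\|K_{(k)}\|^2\le C\eta^{-1}\sum_kw_k/\hat b_k\le Cnr^2/\eta.\tag{20}$$

Thus the martingale is bounded in $L^2$, $E(M\mid\mathcal F_0)=0$ and $EM^2\asymp Q$. The term $\int\bar K_N\zeta$ is bounded, which proves the bound on $EZ^2$.

For the mean, write

$$EZ=\int K_{\eta\hat b}\,E\zeta+E\sum_k\pi_{Nk}\int(K_{(k)}-K_{\eta\hat b})\zeta.$$

The function $E\zeta$ vanishes at $x$ and has $|E\zeta|_s\le C$. By Taylor's theorem the first term is at most $C\eta^s\hat r$ in absolute value. Also $|\int K_u\zeta-\zeta(x)|\le C\min(1,u)^\beta$ for all $u$, so the second term is at most $C\sum_kw_kg_k\hat\rho_k$ in absolute value. Now (17) gives the bound on $EZ$. The same arguments, with $f$ in place of $\zeta$, give the bounds for $H$.

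For the variance, $\int\bar K_N\zeta-\zeta(x)$ is bounded and has mean absolute value at most $C(\hat b^\beta+\sum_kw_kg_k\hat\rho_k)=o(1)$. Since $M$ is uncorrelated with $\zeta(x)$,

$$\mathrm{var}(Z)=\{EM^2+f^2(x)\gamma(x,x)\}\{1+o(1)\}.\tag{21}$$

If $\eta\hat b_k\le1$, both $K_{(k)}$ and $\bar K_k$ integrate to one and are supported on an interval of length at most $\eta\hat b_k$. By the Cauchy–Schwarz inequality their squared norms are at least $1/\hat b_k-1$. This bound is trivial if $\eta\hat b_k>1$.

Under T, (16) therefore gives $Q\ge\{\hat V(\hat r)-n^{1/3}\hat r\}/2-1$, where $n^{1/3}\hat r=o(n\hat r^2)$. Under S, let $\hat\kappa=\min\{k:\hat G(k)\ge1/4\}$. Then $\mathrm{pr}(N\ge\hat\kappa)\ge1/2-n^{-2/3}\ge1/3$, so (9) and (14) give $Q\ge\{\hat V(\hat r)/4-1\}/3$. In either case (11) yields $1+Q\ge cn\hat r^2$, and (21) proves the variance bound.

Finally, let $\Lambda\ge1$ be a deterministic bound for both $\sum_{j\le N}\|W_j\|^2$ and $\sup_{j,t}|W_j(t)|$. Rosenthal's inequality for martingales bounds $EM^4$ by a constant times the sum of two terms: the second moment of the predictable variation, and the total fourth moment of the differences (Hall & Heyde, 1980, Theorem 2.12). Thus

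$$EZ^4\le C(1+\Lambda^2Q)\le C\Lambda^2nr^2/\eta.$$

Under T we can take $\Lambda=C(nr)^a/\eta$. Under S we can take $\Lambda=Cnr^2/\eta$, by (8), (9) and $1/(j\hat b_{j-1})\le\sum_{k\ge j}w_k/\hat b_k$. Hence $EZ^4/\{n(nr^2)^2\}$ is at most $Cn^{a-1}/\eta^3$ or $Cr^2/\eta^3$, respectively. Both tend to zero. ∎

### Proof of Theorem 1

*Upper bound.* Take $\eta=1$ and truncate (7) to $[-C_0,C_0]$. Let $\bar Z$ and $\bar H$ be averages over the $\bar n$ subjects. When $\bar H\neq0$, the untruncated error is $\bar Z/\bar H$. The squared error after truncation is therefore at most

$$C\bar Z^2+C1\{\bar H<f(x)/2\}\le C\bar Z^2+C\{\bar H-f(x)\}^2.$$

By Lemma 2 this has conditional expectation at most $Cr^2$. Exceptional pilots contribute at most $C/n\le Cr^2$.

*Reduction for the lower bounds.* Take $f=\sigma=1$ and standard normal errors. We shall find a law $P_0$ with independent $N$ and mean $\mu_0$, and alternatives in $\mathcal P(G)$ with $\mu(x)\ge\mu_0(x)+cr$. It suffices that the law of the sample under $P_0$ be within total variation distance $1/4$ of its law under one alternative, or under a mixture of alternatives.

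Indeed, the testing inequality then gives (i); see Tsybakov (2009, Chapter 2). For (ii), under $P_0$ a valid interval contains $\mu_0(x)$ with probability at least $3/4$, and meets $[\mu_0(x)+cr,\infty)$ with probability at least $1/2$. Its length is thus at least $cr$ with probability at least $1/4$.

Let $\lambda>0$ be a sufficiently small constant. If $nr^2<8$, take $N$ independent and $\xi\equiv\pm1$, and compare $\mathrm{pr}(\xi\equiv1)=1/2$ with $1/2+\lambda n^{-1/2}$. This proves the result in that case.

From now on $nr^2\ge8$, so $V(r)=nr^2$. Use (6) with $\delta=r$, and define $z$ by $(nrz)^a=1/b$. Fix a smooth function $\psi$ that equals one on $[-d/4,d/4]$ and vanishes outside $[-d/2,d/2]$.

*Mechanism T.* Put $y_k=\min(k,z)$. Then $b_k=(nry_k)^{-a}\in[b,1]$ and $y_kb_k^\beta=1/(nrb_k)$. Let $\chi=\pm1$ with equal probabilities, independently of $N$. Compare $\xi=\chi$ with

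$$\xi(t)=\chi+\lambda(y_N/N)b_N^\beta\psi\{(t-x)/b_N\}.$$

The mean at $x$ increases by $\lambda\sum_kw_ky_kb_k^\beta=\lambda r$. The perturbation has $\beta$-norm at most $C\lambda$, and its mean has $s$-norm at most $C\lambda rb^{-s}=C\lambda$. Both laws therefore belong to $\mathcal P(G)$. Even when $\chi$ is revealed, the Kullback–Leibler divergence per subject is at most

$$C\lambda^2\sum_kw_ky_k^2b_k^{2\beta+1}=C\lambda^2V(r)/(nr)^2=C\lambda^2/n.$$

Pinsker's inequality completes this case.

*Mechanism S, step 1: two numerical bounds.* Put $y_k=\min(g_{k\wedge\kappa},z)$ and

$$q_k=1(b_k\le1)(y_k-y_{k-1})/k.$$

Then $0\le q_k\le p_k$. If $q_k>0$, then $k\le\kappa$, $b_k=(nry_k)^{-a}$ and $\bar G_k=\mathrm{pr}(N\ge k)>3/4$. Sums involving $q_k$ run over these indices only.

Since $b_k^\beta=(nry_k)^{a-1}$, (15) places $q_kb_k^\beta$ between $(b_k^{-1}-b_{k-1}^{-1})/(knr)$ and $1/a$ times that quantity. The increments of $b_k^{-1}$ over indices with $b_k>1$ sum to at most one. By (14) and $V(r)=nr^2\ge8$,

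$$r/8\le\frac{V(r)/4-1}{nr}\le\sum_kq_kb_k^\beta\le r/a.\tag{22}$$

Next, $b_k^{\beta+1/2}=(nry_k)^{a/2-1}$. Using (15) with $t=a/2$ gives $\sum_{k\le l}kq_kb_k^{\beta+1/2}\le2b_l^{-1/2}/(anr)$. Consequently

$$\sum_{k,l}q_kq_l(k\wedge l)(b_kb_l)^{\beta+1/2}\le\frac4{anr}\sum_lq_lb_l^\beta\le\frac4{a^2n}.\tag{23}$$

*Step 2: the null law.* Let $\chi$ be a random function with finitely many values, such that $|\chi|_\beta\le3/2$, $|\chi|_s\le3/2$, and $\chi(x)=\pm1$ with equal probabilities. The constant functions $\pm1$ suffice here; the generality is needed for Theorem 2. For integers $\nu\ge0$ with $2^{-\nu}>b/2$, put

$$\phi_\nu(t)=\lambda2^{-\nu\beta}\psi\{2^\nu(t-x)\},\qquad\xi=\chi+\sum_\nu\theta_\nu\phi_\nu.\tag{24}$$

Under $P_0$ the $\theta_\nu$ are uniform on $[-1,1]$, and $\chi$, the $\theta_\nu$, $N$, the design points and the errors are all independent.

The derivatives of different $\phi_\nu$ are supported on annuli with disjoint interiors. For $1\le l\le\lceil\beta\rceil$, the $l$th derivative of $\sum_\nu\theta_\nu\phi_\nu$ is therefore bounded by $C\lambda|t-x|^{\beta-l}$. Integrating the bound for $l=\lceil\beta\rceil$, and summing a geometric series for $l=0$, gives $|\sum_\nu\theta_\nu\phi_\nu|_\beta\le C\lambda\le1/2$. Thus $|\xi|_\beta\le2$. Moreover $\gamma(x,x)\ge1/4$ for any joint law of $(\chi,\theta)$ with the given law of $\chi$.

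*Step 3: the alternative law.* When $q_k>0$, choose $\nu(k)$ with $b_k/2<2^{-\nu(k)}\le b_k$ and put

$$\vartheta_k=1\{\chi(x)=1\}\theta_{\nu(k)},\qquad\bar\vartheta_k=E_0(\vartheta_k\mid\chi,D_k).$$

The conditional mean is defined everywhere by Bayes' formula. Set both variables to zero when $q_k=0$. For $p_k>0$, define

$$L_0=1+\lambda\sum_lq_l\vartheta_l,\qquad L_k=1+\lambda\sum_{l\le k}\frac{q_l\bar\vartheta_l}{\bar G_l}+\lambda\frac{q_k}{p_k}(\vartheta_k-\bar\vartheta_k).\tag{25}$$

We have $|L_0-1|\le\lambda$ and $|L_k-1|\le4\lambda$, so $0<L_k/L_0\le3/2$ for $\lambda\le1/11$. Interchanging sums shows that, for every value of $(\chi,\theta)$ and every sequence of measurements,

$$\sum_kp_kL_k=L_0.\tag{26}$$

Under $P_1$, give $(\chi,\theta)$ the density $L_0$ relative to its null law, and generate the potential measurements from (1). With an independent uniform variable $A'$, let

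$$N=\min\Big\{k:\sum_{l\le k}p_lL_l/L_0\ge A'\Big\}.$$

By (26), $N$ is finite almost surely. Since $L_k$ depends only on $(\chi,\theta,D_k)$, this is a rule of type S with $A=(\chi,\theta,A')$.

The joint density of $(\chi,\theta)$, the potential measurements and $N$ relative to $P_0$ is $L_N$. As $E_0L_k=1$, the law of $N$ is still $G$. As $E_0(L_0\mid\chi)=1$, the law of $\chi$ is also unchanged. The mean becomes

$$\mu_1=E_0(L_0\xi)=\mu_0+\frac\lambda6\sum_kq_k\phi_{\nu(k)}.$$

By (22), $\mu_1(x)-\mu_0(x)\ge c\lambda^2r$ and $|\mu_1-\mu_0|_s\le C\lambda^2rb^{-s}\le1/2$. Hence $P_1\in\mathcal P(G)$.

*Step 4: the observed laws are close.* Reveal $\chi$, which can only increase the distance. Because $N$ is independent under $P_0$, the last term of $L_N$ in (25) has conditional mean zero given $(\chi,N,D_N)$. The likelihood ratio of these variables is therefore $1+\lambda\sum_{l\le N}q_l\bar\vartheta_l/\bar G_l$. The chi-squared divergence per subject equals

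$$\lambda^2\sum_{k,l}\frac{q_kq_l}{\bar G_{k\wedge l}}E_0(\bar\vartheta_k\bar\vartheta_l).\tag{27}$$

We bound the expectations by the integration by parts that underlies the van Trees inequality (Gill & Levit, 1995). For smooth $F$,

$$\int_{-1}^1uF(u)\,du=\frac12\int_{-1}^1(1-u^2)F'(u)\,du.$$

Applying this to the normal likelihood as a function of $\theta_\nu$ gives

$$E_0(\theta_\nu\mid\chi,D_k)=E_0\Big\{\frac{1-\theta_\nu^2}2\sum_{j\le k}\phi_\nu(X_j)\varepsilon_j\,\Big|\,\chi,D_k\Big\}.$$

By Jensen's inequality its second moment is at most $k\|\phi_\nu\|^2/4$. For $k\le l$, the tower property and the Cauchy–Schwarz inequality now yield

$$|E_0(\bar\vartheta_k\bar\vartheta_l)|=\big|E_0\{\bar\vartheta_kE_0(\vartheta_l\mid\chi,D_k)\}\big|\le C\lambda^2k(b_kb_l)^{\beta+1/2}.$$

By (23), the divergence (27) is at most $C\lambda^4/n$. For $n$ subjects it is at most $\exp(C\lambda^4)-1$. Choosing $\lambda$ small makes the total variation distance at most $1/8$. ∎

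### Proof of Corollary 1

The left side of (4) is $V(n^{-1/2})$. If it is at most $C'\ge1$, then $V(C'n^{-1/2})\le C'^2$, so $r\le C'n^{-1/2}$. Conversely, $r\le C'n^{-1/2}$ implies $V(n^{-1/2})\le C'^{1/s}V(r)\le C'^{2+1/s}$. This proves (i).

For (ii), put $B=\sum_kw_kg_k^a$. Under T, $B=E(g_N^{a-1})$. Under S, (13) and (15) give $B\le E(g_N^{a-1})\le B/a$. For every $z>0$,

$$\sum_kw_k(g_k^a-z^a)_+\le z^{a-1}.$$

This is immediate under T. Under S it follows from (13), because the function $(y^a-z^a)_+$ has slope at most $z^{a-1}$. Choose $z$ with $(n\delta z)^a=\delta^{-1/s}$. Since $\beta=s$, we have $(n\delta)^az^{a-1}=n\delta^2$, and so

$$(n\delta)^aB-n\delta^2\le V(\delta)\le(n\delta)^aB.$$

Solving $(n\delta)^aB\asymp n\delta^2$ gives (5).

For (iii), if $n^{-1/2}\le\delta\le1$ and $\beta+1\le s$, then $(n\delta k)^a\ge\delta^{-a}\ge\delta^{-1/s}$. Thus $b_k=b$ for all $k$, and $V(\delta)=\tau\delta^{-1/s}$. ∎

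### Proof of Theorem 2

The upper bound holds because R is contained in S. The lower bound for $nr^2<8$ used only independent $N$. In the remaining case we imitate the law $P_1$ constructed above by a mixture of laws of type R.

*Step 1: labels that can be read from the record.* Let $J=[x+d/2,x+d]$, on which all the $\phi_\nu$ vanish. Place $\ell=\lceil32\log_2n\rceil$ disjoint smooth bumps in $J$, with width of order $1/\ell$ and height $c\ell^{-s}$. The Varshamov–Gilbert bound supplies at least $2^{\ell/8}\ge n^4$ binary words of length $\ell$ at mutual Hamming distance at least $\ell/8$ (Tsybakov, 2009, Lemma 2.9).

Form the sums of bumps corresponding to $n^4$ of these words, and add $+1$ or $-1$ to each. For small $c$, this gives $2n^4$ functions $\chi_u$ with both Hölder norms at most $3/2$ and

$$\int_J(\chi_u-\chi_{u'})^2\ge c'(\log n)^{-2s}\qquad(u\ne u').$$

Construct $P_0$ and $P_1$ with $\chi$ uniform on this family.

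Let $m_0=\lceil C_1(\log n)^{2s+1}\rceil$. Let $\hat u$ be the least squares estimate of the label $u$, based on those of the first $m_0$ pairs whose design points lie in $J$. Whatever the value of $\theta$, the probability that a given $u'\ne u$ fits at least as well as $u$ is at most

$$\Big(E\exp\big[-1(X\in J)\{\chi_u(X)-\chi_{u'}(X)\}^2/8\big]\Big)^{m_0}\le\exp\{-cm_0(\log n)^{-2s}\}.$$

For large $C_1$, a union bound gives $\mathrm{pr}(\hat u\ne u\mid u,\theta)\le n^{-2}$.

*Step 2: a random table.* For each label $u$, independently draw a vector $\theta^{(u)}$ from the $P_1$-conditional law of $\theta$ given $\chi=\chi_u$. Call the resulting table $\Theta$. Given $\Theta$, a subject draws $u$ uniformly and has trajectory (24) with $(\chi,\theta)=(\chi_u,\theta^{(u)})$.

Let $P_\Theta^*$ be the law obtained by applying the stopping probabilities $p_kL_k/L_0$ to this population. These probabilities equal $p_k$ when $\chi_u(x)=-1$.

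Define $P_\Theta$ using the record alone. On the event $\mathcal E=\{\chi_{\hat u}(x)=1\}$, use the probabilities $p_kL_k/L_0$ evaluated at $(\chi_{\hat u},\theta^{(\hat u)},D_k)$. By (26) they sum to one. On the complement of $\mathcal E$, use

$$p_k'=\frac{p_k-P_\Theta(N=k,\mathcal E)}{P_\Theta(\mathcal E^c)}.$$

The right side does not involve $p'$. It is nonnegative, because $P_\Theta(N=k,\mathcal E)\le(3/2)p_k(1/2+n^{-2})\le p_k$, and it sums to one. Since $p_k=0$ for $k<m_0$, the estimate $\hat u$ is available whenever stopping can occur. Thus $P_\Theta$ has a rule of type R, and $N$ has exactly the law $G$.

*Step 3: comparison with $P_1$.* For $p_k>0$, the ratio $P_\Theta^*(N=k)/p_k$ is an average of $2n^4$ independent variables in $[0,3/2]$, and its expectation over $\Theta$ is one. Hence

$$E_\Theta\sum_k|P_\Theta^*(N=k)-p_k|\le n^{-2}.$$

Also,

$$P_\Theta(\mathcal E^c)p_k'-p_k/2=\{p_k-P_\Theta^*(N=k)\}+\big[P_\Theta^*\{N=k,\chi_u(x)=1\}-P_\Theta(N=k,\mathcal E)\big].$$

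The absolute values of the terms in square brackets sum to at most $2n^{-2}$, and $|P_\Theta(\mathcal E^c)-1/2|\le n^{-2}$. Therefore $E_\Theta\sum_k|p_k'-p_k|=O(n^{-2})$.

When $\hat u=u$, the two rules differ only through the replacement of $p$ by $p'$. The expected total variation distance between samples of size $n$ from $P_\Theta$ and $P_\Theta^*$ is thus $O(1/n)$.

Given distinct labels, the table entries of the $n$ subjects are independent and have their $P_1$-conditional laws. The labels are distinct except with probability at most $n^{-2}$. So the mixture over $\Theta$ of the sample laws under $P_\Theta^*$ is within $n^{-2}$ of the sample law under $P_1$. The corresponding mixture under $P_\Theta$ is consequently within $1/8+o(1)$ of the sample law under $P_0$.

*Step 4: the means.* Let $\mu_\Theta$ be the mean under $P_\Theta$. The coefficient of each $\phi_\nu$ in $\mu_\Theta-\mu_1$ has mean zero and standard deviation at most $n^{-2}$. Hence

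$$E_\Theta|\mu_\Theta-\mu_1|_s\le Cn^{-2}b^{-s}\sum_\nu2^{-\nu\beta}\le Cn^{-3/2}.$$

With probability tending to one, $|\mu_\Theta-\mu_1|_s\le1/n$. On that event, $P_\Theta\in\mathcal P(G)$ and $\mu_\Theta(x)-\mu_0(x)\ge cr$. Conditioning the table on this event changes the mixture by $o(1)$. The reduction in the proof of Theorem 1 now applies. ∎

### Proof of Theorem 3

It suffices to argue along an arbitrary sequence of laws and of pilots satisfying Lemma 1. Put $v=\mathrm{var}(Z)$. Lemma 2 gives $EZ^4/(\bar nv^2)\to0$ and $(EZ)^2/v\to0$. By Lyapunov's theorem and Chebyshev's inequality,

$$(\bar nv)^{-1/2}\sum_i(Z_i-EZ)\to N(0,1),\qquad(\bar nv)^{-1}\sum_iZ_i^2\to1,$$

in distribution and in probability, respectively.

Lemma 2 also gives $\bar H-f(x)=o_p(1)$ and $\hat\mu(x)-\mu(x)=O_p(\eta^{-1/2}r)$. Therefore

$$\{\hat\mu(x)-\mu(x)\}^2\sum_iH_i^2/(\bar nv)=O_p(r^2/\eta^2)=o_p(1).$$

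The residual sum of subject $i$ is $Z_i-\{\hat\mu(x)-\mu(x)\}H_i$. It follows that

$$U_n^2(x)=\frac{v\{1+o_p(1)\}}{\bar nf^2(x)},\qquad\frac{\hat\mu(x)-\mu(x)}{U_n(x)}=\frac{\sum_iZ_i}{(\bar nv)^{1/2}}\{1+o_p(1)\}.$$

The standardized bias satisfies $(\bar n/v)^{1/2}|EZ|\le C(\eta^\beta+n^{-1/6})$, and $v\le Cnr^2/\eta$. This proves the first two assertions.

If $V(n^{-1/2})=o(\eta^{\beta+1})$, then (18) gives $\hat V(n^{-1/2})=o(\eta)$, so eventually $\hat r=n^{-1/2}$. By (16) and (20), $EM^2=o(1)$. The last assertion follows from (21) and $\bar n/n\to1$. ∎
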